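# Generalized Karush-Kuhn-Tucker Conditions for Piecewise Linear Equality Constraints Are Complete for the Existential Theory of the Reals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of checking the generalized Karush-Kuhn-Tucker conditions of a linear minimization problem with a piecewise linear constraint $F(y,z)=0$. The condition based on the Clarke generalized Jacobian of $F$ is complete for the existential theory of the reals, $\exists\mathbb R$. This holds for strongly monotone linear complementarity constraints with one design variable, for optimality systems of strongly convex quadratic programs, and for systems whose pieces are listed explicitly. In the first and third cases, the condition of the implicit programming formulation can be checked in polynomial time. Failure of the Clarke nonsingularity condition is also $\exists\mathbb R$-complete, even for piecewise linear homeomorphisms. Finally, for every Chen-Mangasarian smoothing whose density is positive and $C^2$ near zero, it is $\exists\mathbb R$-hard to decide whether a given point is a limit of stationary points of the smoothed problems.

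**Key Words.** Clarke generalized Jacobian, generalized Karush-Kuhn-Tucker conditions, implicit programming, implicit smoothing, complementarity constraints, existential theory of the reals.

## 1. Introduction

Consider the problem

$$(\mathcal P)\qquad \min f(y,z),\quad \text{s.t. } F(y,z)=0, \tag{1}$$

where the Lipschitz function $F:\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ determines $y$ as a function $y(z)$ of the design variable $z$. Many programs with equilibrium constraints have this form (Ref. 1).

Ralph and Xu (Ref. 2) compared the generalized Karush-Kuhn-Tucker (GKKT) conditions of six formulations of (1). These are $(\mathcal P)$, a perturbed form $(\mathcal P_t)$, a smoothed form $(\mathcal P_\epsilon)$, and the forms $(\mathcal P^I)$, $(\mathcal P^I_t)$, $(\mathcal P^I_\epsilon)$ obtained from them by eliminating $y$. They described a tradeoff: the condition of $(\mathcal P^I)$ appears to be the sharpest, but it requires the generalized Jacobian $\partial y$, which seems less accessible than $\partial F$.

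We show that, in terms of the cost of checking the conditions, the advantage lies with $(\mathcal P^I)$. We take $f$ linear and $F$ piecewise linear, with rational data, and assume the hypothesis of the Clarke implicit function theorem. Recall that $\exists\mathbb R$ is the class of problems reducible in polynomial time to the solvability of real polynomial systems; it lies between NP and PSPACE (Ref. 3). Our results are of two kinds.

(a) *The condition of $(\mathcal P)$ is $\exists\mathbb R$-complete* (Theorem 5.1). Hence it is NP-hard, and it has no short certificates unless NP $=\exists\mathbb R$. This is so for a strongly monotone linear complementarity problem (LCP) with $m=1$. It remains so when $\partial F$ is supplied as the convex hull of a list of matrices and $F$ is essentially index-consistent in the sense of Ref. 2. The set of multipliers can be a copy of any compact real algebraic set defined over $\mathbb Q$. Moreover, failure of the hypothesis of the Clarke inverse function theorem is $\exists\mathbb R$-complete, even among maps known to have a Lipschitz inverse (Theorem 4.1).

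(b) *Eliminating $y$ lowers the complexity, and smoothing raises it again.* The condition of $(\mathcal P^I)$ is decidable in polynomial time in both settings just mentioned. For a strongly monotone LCP and arbitrary $m$, a polynomial algorithm either certifies this condition or returns a descent direction (Theorem 5.2). On the other hand, the condition of $(\mathcal P^I_\epsilon)$ is $\exists\mathbb R$-hard, with $m$ part of the input, for every Chen-Mangasarian smoothing whose density is positive and $C^2$ near zero (Theorem 5.3).

The earlier hardness results known to us for these questions are at the level of NP and co-NP. They concern stationarity of scalar piecewise affine functions (Refs. 4–5), the P-matrix property (Ref. 6), and polytopes of matrices (Ref. 7). The C-stationarity of Ref. 8 is a finite union of linear systems and belongs to NP. That generalized Jacobians do not commute with inversion is shown in Ref. 9.

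Singularity of a matrix with variable entries is known to be $\exists\mathbb R$-complete (Ref. 10), and we use the same standard encoding of monomials by chains. That result does not apply directly. Adjacent pieces of a continuous map differ by a matrix of rank at most one, so a generalized Jacobian cannot be prescribed freely. Our description of the multiplier sets follows the pattern of Mnëv's universality theorem (Ref. 11). In Section 5.4, we use the idea of Miltzow and Schmiermann (Ref. 12) of simulating squaring by a curved function at a very small scale. The algorithm of Section 5.2 combines lexicographic selection of a piece (cf. Ref. 13) with cutting planes (cf. Ref. 14).

Our notation is as follows. The symbols $\partial_B$ and $\partial$ stand for the B-subdifferential and its convex hull, the Clarke generalized Jacobian (Ref. 15). An element of $\partial F$ is written $[M\ N]$, and $\pi_y,\pi_z$ select the blocks belonging to $y$ and $z$. We write $u_+$ for the componentwise positive part, $\|\cdot\|$ for the 2-norm, and $\|\cdot\|_F$ for the Frobenius norm. For a vector $\theta$, we put $\Theta=\operatorname{diag}\theta$.

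## 2. Preliminaries

Near a feasible point, a piecewise affine map is positively homogeneous after a translation. Hence we take $F$ continuous, piecewise linear, and positively homogeneous, and we test the origin. We write

$$f(y,z)=c^Ty+e^Tz,\qquad \varphi(z)=f(y(z),z).$$

We always assume that the matrices in $\pi_y\partial F(0)$ are nonsingular. By Ref. 15, Theorem 7.1.1, and homogeneity, the map $(y,z)\mapsto(F(y,z),z)$ is then a piecewise linear homeomorphism. For $A=[M\ N]\in\partial F(0)$, define the reduced gradient

$$g(A)=e-N^TM^{-T}c .$$

The GKKT conditions of Ref. 2 read as follows:

$$
\begin{aligned}
(\mathcal P):&\quad g(A)=0\ \text{ for some } A\in\partial F(0),\\
(\mathcal P^I):&\quad 0\in e+\partial y(0)^Tc,\\
(\mathcal P^I_t):&\quad 0\in\operatorname{conv}\{g(A):A\in\partial_BF(0)\}.
\end{aligned}
$$

The last form follows from Ref. 2, Proposition 4.4. The first says that $\nabla f=A^T\lambda$ for some $A\in\partial F(0)$ and some $\lambda$, which we call a multiplier. We consider two ways of specifying $F$.

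**Definition 2.1.** A *listed system* is given by a list of full-dimensional rational polyhedral cones, called cells, which cover the space, together with the matrix of $F$ on each cell.

For a listed system, $\partial F(0)$ is the convex hull of the listed matrices.

**Definition 2.2.** A *complementarity system* is given by rational matrices $C,D$, with

$$F(y,z)=y-(Cy+Dz)_+=\min\bigl(y,\,(I-C)y-Dz\bigr). \tag{2}$$

It is *strongly monotone* if $I-C$ is positive definite, and *triangular* if $C$ is strictly lower triangular after a reordering. We call $y_i$ a *gate* and the linear form $(Cy+Dz)_i$ its *input*. A gate is *null* if its input is identically zero.

Let $(y,z)$ be any point, feasible or not, at which no nonnull input vanishes. Its *pattern* is the vector $\theta\in\{0,1\}^n$ which marks the positive inputs. Let $\mathcal S$ be the convex hull of all patterns. The points just described are exactly the points of differentiability of (2), so

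$$\partial F(0)=\{[\,I-\Theta C,\ -\Theta D\,]:\theta\in\mathcal S\}.$$

The determinant of $I-\Theta C$ is a convex combination of principal minors of $I-C$, the empty minor being $1$. Thus strongly monotone systems satisfy our standing assumption, and so do triangular ones. The GKKT condition of $(\mathcal P)$ becomes

$$\lambda=c+C^T\mu,\qquad \mu=\Theta\lambda,\qquad e+D^T\mu=0,\qquad\theta\in\mathcal S. \tag{3}$$

We write $g(\theta)$ for the reduced gradient. When $m=1$,

$$g(\theta)=e+c^Tv,\qquad\text{where } v=\Theta(Cv+D). \tag{4}$$

**Remark 2.1.** Every triangular system can be rescaled so that $\|C\|\le1/2$, which makes it strongly monotone. Let the depth $h_i$ of gate $i$ be the length of the longest chain of gates feeding it, and let $S=\operatorname{diag}(\omega^{h_i})$ for a positive integer $\omega\ge2\|C\|_F$. Substituting $y=Sy'$ and multiplying $F$ by $S^{-1}$ replaces $C$ with $S^{-1}CS$, whose norm is at most $\|C\|_F/\omega$. The patterns and the functions $g,\varphi$ do not change. The multiplier becomes $S\lambda$, so its components at null gates do not change either.

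**Lemma 2.1.** In both formats, the GKKT condition of $(\mathcal P)$ belongs to $\exists\mathbb R$. So does the existence of a singular matrix in $\partial G(0)$ for a square map $G$.

**Proof.** It suffices to express membership in the generalized Jacobian by an existential formula of polynomial size. For a listed system, quantify over the convex weights. For (2), the Carathéodory theorem allows us to quantify over $n+1$ patterns, a point realizing each of them, and $n+1$ weights. □

Our reductions start from the problem ETR-INV. An instance consists of equations of the forms

$$X_i=1,\qquad X_i+X_j=X_l,\qquad X_iX_j=1,$$

and the question is whether they have a solution in $[1/2,2]^r$. This problem is $\exists\mathbb R$-complete (Ref. 16).

**Lemma 2.2.** From an instance of ETR-INV, one can compute in polynomial time a nonconstant rational polynomial $\psi\ge0$ of degree at most four in $k$ variables, and an integer $L$ of polynomial magnitude, such that:

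(a) the instance is solvable if and only if $\psi$ has a zero in $[0,1]^k$; every such zero has coordinate sum $1$, and none lies in $\{0,1\}^k$;

(b) if the instance is unsolvable, every point of $[1/2,2]^r$ violates some equation by more than $2^{-2^L}$.

**Proof.** We may assume $r\ge2$. Use $k=2r$ variables $x_i,x_i'$ and put $X_i=1/2+3rx_i/2$. Let $\psi$ be the sum of the squared residuals of the given equations and of the equations $r(x_i+x_i')=1$. Part (a) follows.

By Ref. 17, a polynomial of degree at most four with integer coefficients of bit size $\tau$, if positive on $\{x\ge0:\sum x_i\le1\}$, is at least $2^{-(\tau+1)2^{O(k)}}$ there. Applying this to $16\psi$ gives Part (b). □

## 3. Generalized Jacobians of a Complementarity System

If three gates have the inputs $u$, $v$, and $u-v$, then $\theta_1-\theta_2\le\theta_3$ holds for every pattern, hence on $\mathcal S$. On the face $\theta_3=0$, this compares the weights of two gates with different inputs. Both constructions of this section rest on this observation.

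**Proposition 3.1.** Let $\psi$ be a nonconstant rational polynomial which is nonnegative on $[0,1]^k$, with each monomial written as a product of variables. In polynomial time, one can construct a triangular system with $m=1$ and $\|C\|\le1/2$, and a linear objective, such that:

(a) $g\ge0$ on $\mathcal S$, and $g$ has a zero in $\mathcal S$ if and only if $\psi$ has a zero in $[0,1]^k$;

(b) $g$ vanishes at some pattern if and only if $\psi$ has a zero in $\{0,1\}^k$;

(c) both slopes of $\varphi$ are positive;

(d) if the zero set $V$ of $\psi$ in $[0,1]^k$ lies in $(0,1)^k$, then a coordinate projection maps the set of multipliers bijectively onto $V$, and its inverse is polynomial.

**Proof.** By Remark 2.1, we may disregard the bound on $\|C\|$. Write

$$\psi(x)=a_0+\sum_ta_t\prod_{l=1}^{k_t}x_{i(t,l)},\qquad a_t\ne0,$$

and put $\sigma_t=\operatorname{sign}a_t$ and $K=1+\sum_tk_t|a_t|$. Introduce null gates $\nu_i$ and $\nu_{tl}$. With $y_{t0}$ standing for $z$, let $u_{tl}=y_{t,l-1}+\nu_{tl}$. The remaining gates are

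$$y_0=z_+,\qquad y_i=(\nu_i)_+,\qquad y_{tl}=(u_{tl})_+,\qquad w_{tl}=\bigl(2z+\sigma_t(\nu_{i(t,l)}-u_{tl})\bigr)_+ .$$

The objective is

$$f=a_0z+\sum_ta_ty_{tk_t}+K(z-y_0)+K\sum_{t,l}w_{tl}+\sum_{i=1}^ky_i .$$

Let $\theta\in\mathcal S$, and denote its components at $y_0,y_i,y_{tl},w_{tl}$ by $\theta_0,x_i,\theta_{tl},\eta_{tl}$. Put

$$\Delta=1-\theta_0+\sum_{t,l}\eta_{tl}\ \ge0.$$

Then

$$\sigma_t(x_{i(t,l)}-\theta_{tl})\le\Delta. \tag{5}$$

It is enough to check (5) for a pattern in which the left side is $1$. In that case $\sigma_t(\nu_{i(t,l)}-u_{tl})>0$, so either $z<0$ or the input of $w_{tl}$ is positive. Hence $\Delta\ge1$.

Solving (4) gate by gate gives

$$g(\theta)=a_0+\sum_ta_t\prod_l\theta_{tl}+K(1-\theta_0)+K\sum_{t,l}\eta_{tl}\Bigl(2-\sigma_t\prod_{j<l}\theta_{tj}\Bigr). \tag{6}$$

The last parenthesis is at least $1$. Changing one factor at a time and using (5), we get

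$$\sigma_t\Bigl(\prod_lx_{i(t,l)}-\prod_l\theta_{tl}\Bigr)\le k_t\Delta .$$

Consequently,

$$g(\theta)\ge\psi(x)-(K-1)\Delta+K\Delta=\psi(x)+\Delta. \tag{7}$$

Conversely, for $x\in[0,1]^k$, let $\theta(x)$ have the components $\theta_0=1$, $x_i$, $\theta_{tl}=x_{i(t,l)}$, $\eta_{tl}=0$, and $0$ at the null gates. If $x\in\{0,1\}^k$, then $\theta(x)$ is the pattern of any point with

$$z=1,\qquad \nu_i=8x_i-4,\qquad u_{tl}=\nu_{i(t,l)}+3\sigma_t .$$

Such a point exists because the coordinates $\nu_{tl}$ are free. Since $\theta(\cdot)$ is affine, $\theta(x)\in\mathcal S$ for all $x\in[0,1]^k$. By (6), $g(\theta(x))=\psi(x)$. Together with (7), this proves Parts (a) and (b).

Part (c). Evaluating the gates at $z=\pm1$ gives

$$\varphi(1)=\psi(1,\dots,1)+K\sum_{t,l}(2-\sigma_t)>0,\qquad -\varphi(-1)=\psi(0)+K>0 .$$

Part (d). Suppose $g(\theta)=0$. By (7), $\Delta=0$ and $x\in V$. By (5) and (6), $g(\theta)-\psi(x)$ is the sum of the nonnegative terms $a_t(\prod_l\theta_{tl}-\prod_lx_{i(t,l)})$, so each term vanishes. The factors are ordered by (5) and the $x_i$ are positive; hence $\theta=\theta(x)$.

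The multiplier is $(I-C^T\Theta)^{-1}c$, which is polynomial in $x$ because $C^T\Theta$ is nilpotent. The gate $y_i$ occurs in no input, so its multiplier is $1$. Since all $\eta_{tl}$ vanish, (3) shows that the multiplier of $\nu_i$ is $x_i$. □

**Example 3.1.** For $\psi(x)=(2x^2-1)^2$, we obtain a strongly monotone LCP with rational data whose multiplier is unique and has the component $1/\sqrt2$. More generally, any compact real algebraic set defined over $\mathbb Q$ can be moved into $(0,1)^k$ by a rational affine map and written as the zero set of a sum of squares. Thus it is isomorphic to a multiplier set.

When $C$ is symmetric and $\|C\|\le 1/2$, the equation $F=0$ is the optimality system of the strongly convex program

$$\min_{y\ge0}\ \tfrac12y^T(I-C)y-y^TDz. \tag{8}$$

The next result treats this bilevel case, using many design variables.

**Proposition 3.2.** From an instance of ETR-INV, one can construct in polynomial time a system (2) with $C=C^T$ and $\|C\|\le1/2$, and a linear objective, such that (3) is solvable if and only if the instance is solvable.

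**Proof.** After adding a reciprocal for each variable, we may assume that each variable is the first factor $X$ of some equation $XY=1$. With each such equation, we associate two blocks, carrying the data

$$(\alpha,\beta,s)=\bigl(X,\,4,\,(-1/4,\,Y)\bigr),\qquad(\alpha,\beta,s)=\bigl(1,\,4X,\,(-Y/4,\,1)\bigr). \tag{9}$$

The quantity $\beta s_1+\alpha s_2$ equals $XY-1$ for the first block and $1-XY$ for the second.

Let $R$ be the matrix with rows $(1,0),(0,1),(1,-1)$. Block $j$ has gates $y^j\in\mathbb R^3$, $w^j\in\mathbb R^2$ and design variables $z^j\in\mathbb R^2$, with

$$y^j=\bigl(R(w^j/4+z^j)\bigr)_+,\qquad w^j=\bigl(R^Ty^j/4+B_jz\bigr)_+ .$$

The matrices $B_j$ are chosen below. Clearly $C=C^T$ and $\|C\|=\sqrt3/4$. The objective coefficients are $(-2,2,10)$ on $y^j$ and $(28,28)$ on $w^j$.

The vectors $w^j/4+z^j$ and the inputs of the gates $w^j$ can be prescribed independently. Hence $\mathcal S$ is a product over the blocks. In each block, the weights of $w^j$ range over $[0,1]^2$, and independently the weights $(\theta_1,\theta_2,\theta_3)$ of $y^j$ range over the convex hull of $\{0,1\}^3\setminus\{(1,0,0),(0,1,1)\}$.

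In each block, define $\alpha,\beta,s$ in terms of $\mu$ by

$$\mu_w=4(2-\alpha,\ \beta-2),\qquad s=R^T\mu_y .$$

The first equation of (3) then reads

$$\lambda_y=(-\alpha,\ \beta,\ \gamma),\quad\gamma=14-\alpha-\beta,\qquad\lambda_w=(28,28)+s/4 .$$

In the equation $e+D^T\mu=0$, the rows belonging to $z^j$ equate the vector $s$ of block $j$ with an affine function of all the $\alpha$ and $\beta$. We can choose this function freely through $e$ and the $B_l$. Further design variables, entering only through the $B_l$, impose arbitrary affine equations on the $\alpha$ and $\beta$. Identify each variable $X$ with the $\alpha$ of one of its blocks of the first kind. We choose the data so that $e+D^T\mu=0$ states exactly (9) and the linear equations of the instance.

Suppose that (3) holds. In each block,

$$\|\lambda_y\|\le11+\|\lambda_w\|/2,\qquad\|\lambda_w\|\le40+\|\lambda_y\|/2 .$$

Thus $\|\lambda_y\|<42$ and $\|s/4\|<21$, so $\lambda_w>0$ and $\mu_w\ge0$. This means $\alpha\le2$ and $\beta\ge2$. By (9), every variable lies in $[1/2,2]$. It follows that $0<2\alpha\le\beta$ and $\gamma\ge5$, whence $\gamma(\beta-\alpha)\ge\alpha\beta$. Using $\theta_1-\theta_2\le\theta_3$, we obtain

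$$\beta s_1+\alpha s_2=\alpha\beta(\theta_2-\theta_1)+\gamma(\beta-\alpha)\theta_3\ge0 .$$

The two blocks together give $XY=1$, so the instance is solvable.

Conversely, given a solution, define $\alpha,\beta,s$ by (9). In both blocks $s=(Y/4)(-\alpha,\beta)$, which is produced by the admissible weights $(Y/4,Y/4,0)$. Also $0\le\mu_w\le24\le\lambda_w$ componentwise, so suitable weights for $w^j$ exist. Hence (3) holds. □

## 4. Generalized Jacobians of a Listed System

The systems of Section 3 have exponentially many pieces, many of which are unrelated to the implicit function. We now remove both features.

Take the listed linear maps as the selection functions of $F$. Following Ref. 2, Definition 4.1, $F$ is *essentially index-consistent* at $0$ with respect to $F^{-1}(0)$ if each selection function is active at feasible points, arbitrarily close to $0$, near which the active index set is constant on $F^{-1}(0)$. When $m=1$, the feasible set consists of two rays, and it suffices that every cell contain one of them.

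**Lemma 4.1.** Let $A_1,\dots,A_k$ be rational $\ell\times\ell$ matrices, where $\ell\ge\max(k,2)$. In polynomial time, one can construct a complete simplicial fan in $\mathbb R^\ell$ and continuous maps $U:\mathbb R^\ell\to\mathbb R^\ell$ and $a:\mathbb R^\ell\to[0,\infty)$, linear on its cones, with the following property. The Jacobians of $U$ on the maximal cones where $a\not\equiv0$ are exactly $A_1,\dots,A_k$.

**Proof.** Start with the fan generated by the unit vectors and $-(1,\dots,1)$, and select $k$ of its maximal cones. To split a maximal cone means to insert the sum of its generators, dividing it into $\ell$ cones. The result is again a simplicial fan.

Inside the $i$th selected cone, split $\ell$ times, each time passing to the subcone which omits one more original generator. We arrive at a cone $\Gamma_i$ whose generators are interior to the selected cone. Thus the $\Gamma_i$ share no generators. Put $U(u)=A_iu$ at the generators of $\Gamma_i$ and $U(u)=0$ at all other generators, and extend linearly.

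Finally, split each $\Gamma_i$ once more. Put $a=1$ at these $k$ new generators and $a=0$ at all others. There are $O(k\ell^2)$ maximal cones, and the generators are integer vectors with entries at most $\ell^{\ell+1}$ in absolute value. □

**Proposition 4.1.** From an instance of ETR-INV, one can construct in polynomial time a listed system with $m=1$ and a linear objective such that:

(a) $\pi_y\partial F(0)$ is nonsingular and $F$ is essentially index-consistent at $0$;

(b) $\varphi$ is linear with positive slope, and $g$ equals this slope at every listed matrix;

(c) the GKKT condition of $(\mathcal P)$ holds if and only if the instance is solvable.

**Proof.** Take $\psi$ from Lemma 2.2. Multiplying its terms by powers of $\sum x_i$, we make it homogeneous of degree four without changing it on the simplex $\Sigma=\{x\ge0:\sum x_i=1\}$.

Represent each monomial by a separate directed path of four edges, labeled by its variables. Let $A(x)=\sum x_iA_i$ be the matrix whose entry $(v,u)$ is the label of the edge $u\to v$. Let $d$ mark the initial nodes, and let $b$ carry the coefficients at the terminal nodes. Add isolated nodes if needed, so that $\ell\ge k$. Then

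$$b^T(I-\delta A(x))^{-1}d=\delta^4\psi(x). \tag{10}$$

Take $U$ and $a$ from Lemma 4.1. Choose a rational $\delta>0$ of polynomial size such that $\delta\|\nabla U\|\le1/2$ and $\delta\|\nabla a\|\,\|d\|\le1/4$ on all cones. Choose an integer $\beta\ge\|b\|\,\|d\|$ and put $K=8\beta+2$. With $y=(\xi,\zeta,u,w)$, define

$$F(y,z)=\begin{pmatrix}\xi-z_+\\ \zeta-(\xi-z_+)_+\\ u-\delta U(u)-\zeta d\\ w-(\zeta-\delta a(u))_++(-\zeta)_+\end{pmatrix},\qquad f=b^Tu+Kw-2K\zeta+\frac K2z .$$

Each cell is the product of a cone in $(\xi,z)$ and a cone in $(\zeta,u,w)$. There are four cones of the first kind, determined by the signs of $z$ and $\xi-z_+$. A cone of the second kind lies over a maximal cone of the fan and is given by one of

$$\zeta\le0,\qquad \zeta\ge\delta a(u),\qquad 0\le\zeta\le\delta a(u).$$

Cones of the last type, which we call inner, occur only where $a\not\equiv0$.

Every matrix in $\pi_y\partial F(0)$ is block triangular, with diagonal blocks $1,1,I-\delta B,1$ and $\|\delta B\|\le1/2$. Hence it is nonsingular. The implicit function is $y(z)=(z_+,0,0,0)$, so $\varphi(z)=Kz/2$. Every cell contains one of the two feasible rays. This proves Part (a).

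An element $A$ of $\partial F(0)$ is given by independent convex weights on the cones of the two kinds. Let $p_{ij}$ be the weights of the first kind, where $i=1$ marks $z>0$ and $j=1$ marks $\xi>z_+$. Solve $A(\dot y,1)=0$. The first two rows give

$$\dot\xi=p_{10}+p_{11},\qquad\dot\zeta=p_{01}\dot\xi+p_{11}(\dot\xi-1)=p_{01}p_{10}-p_{00}p_{11}.$$

Thus $\dot\zeta$ ranges over $[-1/4,1/4]$, and $\dot\zeta=0$ for a single cell.

Let $1-\tau$ be the total weight of the inner cones. The averaged Jacobian of $U$ is $B=(1-\tau)A(x)+\tau B'$, with $x\in\Sigma$ and $\|\delta B'\|\le1/2$. Every $x\in\Sigma$ occurs with $\tau=0$. Put $v=(I-\delta B)^{-1}d$, so that $\|v\|\le2\|d\|$. The last two rows give

$$\dot u=\dot\zeta v,\qquad\dot w=\dot\zeta\,\tau(1-\delta\bar a^Tv),$$

where $\bar a$ is a convex combination of $0$ and gradients of $a$. In particular, $|\delta\bar a^Tv|\le1/2$. Therefore,

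$$g(A)=\frac K2-\dot\zeta\,(2K-s),\qquad s=b^Tv+K\tau(1-\delta\bar a^Tv). \tag{11}$$

This proves Part (b).

The resolvent identity gives $\|v-(I-\delta A(x))^{-1}d\|\le4\tau\|d\|$. By (10),

$$s\ge\delta^4\psi(x)-4\beta\tau+K\tau/2=\delta^4\psi(x)+\tau,$$

with equality when $\tau=0$. Also $s\le2\beta+3K/2\le2K$. Hence (11) vanishes exactly when $\dot\zeta=1/4$ and $s=0$. This can happen if and only if $\psi$ has a zero in $\Sigma$, which proves Part (c). □

The Clarke inverse function theorem requires every matrix in $\partial G(0)$ to be nonsingular. We can now classify this hypothesis.

**Theorem 4.1.** It is $\exists\mathbb R$-complete to decide whether $\partial G(0)$ contains a singular matrix, both for square listed systems $G$ and for maps $G(u)=\min(u,Wu)$ with $W$ rational. In both cases, hardness holds for maps which are homeomorphisms with a Lipschitz inverse.

**Proof.** Membership is Lemma 2.1.

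For listed systems, take $G=(F,f)$ from Proposition 4.1. The element of $\partial G(0)$ belonging to $A=[M\ N]$ has determinant $g(A)\det M$, so a singular element exists if and only if the instance is solvable.

In the coordinates $(t,z)$, where $t=F(y,z)$, the map has the form $(t,h(t,z))$. Here $h$ is continuous and piecewise linear, and its $z$-derivative on each piece is the positive value of $g$ on the corresponding cell. Hence $h(t,\cdot)$ increases with slope bounded away from zero, for almost every $t$ and then by continuity for every $t$. So $G$ is a piecewise linear homeomorphism, and its inverse is Lipschitz.

For the second format, apply Proposition 3.1 to the polynomial of Lemma 2.2. Add a variable $\nu$ and put

$$G(y,\nu,z)=\bigl(F(y,z),\ \nu,\ z-(z-f(y,z)+\nu)_+\bigr).$$

This has the form $\min(u,Wu)$. Because $\nu$ occurs only in the last input, the weight $\tau$ of the last gate ranges over $[0,1]$ independently of $\theta\in\mathcal S$. The determinant is $1-\tau+\tau g(\theta)$. Since $g\ge0$, it vanishes somewhere if and only if $g$ does, that is, if and only if the instance is solvable. It is positive at all patterns by Proposition 3.1(b) and Lemma 2.2(a). The preceding argument, in the coordinates $(t,\nu,z)$, shows that $G$ is a homeomorphism. □

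## 5. Application to the Formulations of the Optimization Problem

### 5.1. Constrained Formulations

The following is our main result.

**Theorem 5.1.** Deciding the GKKT condition of $(\mathcal P)$ is $\exists\mathbb R$-complete in each of the following classes:

(a) complementarity systems with $\|C\|\le1/2$ and $m=1$;

(b) complementarity systems with $\|C\|\le1/2$ and $C=C^T$, that is, bilevel programs with lower level (8);

(c) listed systems with $m=1$ for which $\pi_y\partial F(0)$ is nonsingular and $F$ is essentially index-consistent at $0$.

The same holds for $(\mathcal P_t)$, and for $(\mathcal P_\epsilon)$ with a bounded integral smoothing in the sense of Ref. 2.

**Proof.** Membership is Lemma 2.1. Hardness follows in Part (a) from Lemma 2.2 and Proposition 3.1, in Part (b) from Proposition 3.2, and in Part (c) from Proposition 4.1. The conditions of $(\mathcal P_t)$ and, for such a smoothing, of $(\mathcal P_\epsilon)$ are equivalent to that of $(\mathcal P)$ by Ref. 2, Remark 3.1 and Propositions 5.1–5.2. □

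A descent method needs less than a decision. It is enough either to certify the condition or to find a direction $d$ with $\varphi(d)<0$. We call this the *certificate-or-descent problem*. For $(\mathcal P)$, even this problem contains the P-matrix LCP, for which we know of no polynomial algorithm.

**Proposition 5.1.** Solving LCPs with a rational P-matrix reduces in polynomial time to the certificate-or-descent problem of $(\mathcal P)$ for systems (2) with $\|C\|\le1/2$.

**Proof.** Consider $\min(x,Wx+b)=0$, where $W$ is a P-matrix. Take $z=(x,\zeta)$ and the gates

$$u=(x-Wx-\zeta b)_+,\qquad v^\pm=(\pm(x-u))_+ ,$$

rescaled as in Remark 2.1. For $f=-\zeta+K\sum_i(v_i^++v_i^-)$, we have

$$\varphi(x,\zeta)=-\zeta+K\|\min(x,Wx+\zeta b)\|_1 .$$

Let $\theta,\theta^\pm$ be weights for $u,v^\pm$, and put $\eta=\theta^+-\theta^-$. The reduced gradient is

$$\bigl(K(I-\Theta+\Theta W)^T\eta,\ \ -1+Kb^T\Theta\eta\bigr).$$

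The matrix in the first component is nonsingular, so the two components cannot both vanish. Thus the GKKT condition fails and the answer must be a descent direction.

Such a direction has $\zeta>0$. After scaling to $\zeta=1$, it satisfies $\|\min(x,Wx+b)\|_1<1/K$. Let $J$ be the set of indices where $x_i>(Wx+b)_i$. The linear system

$$x\ge0,\quad Wx+b\ge0,\quad(Wx+b)_J=0,\quad x_{J^c}=0$$

is then satisfied within $1/K$. Its least possible violation is the value of a linear program, hence a rational number of polynomial size. For a sufficiently large $K$ of polynomial bit size, this value must be zero. Linear programming then solves the LCP. □

### 5.2. Implicit Programming Formulation

**Theorem 5.2.** The GKKT condition of $(\mathcal P^I)$ has the following properties.

(a) For listed systems with $\pi_y\partial F(0)$ nonsingular, it is decidable in polynomial time.

(b) For strongly monotone complementarity systems, it belongs to NP, and it is decidable in polynomial time when $m=1$.

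(c) For strongly monotone complementarity systems and arbitrary $m$, a deterministic polynomial algorithm finds either $d$ with $\varphi(d)<0$, or $Y\in\partial y(0)$ with $e+Y^Tc=0$.

**Proof.** For a cell with matrix $[M_J\ N_J]$, let $Y_J=-M_J^{-1}N_J$, and let $Z_J$ be the polyhedral cone of those $z$ for which $(Y_Jz,z)$ lies in the cell. For (2), we index by subsets $J$ of the gates. Here the cell is the set where the inputs are nonnegative on $J$ and nonpositive off $J$.

We have $y(z)=Y_Jz$ on $Z_J$, and the cones $Z_J$ cover $\mathbb R^m$. Call $J$ essential if $Z_J$ has nonempty interior. The essential cones still cover $\mathbb R^m$, so

$$\partial_By(0)=\{Y_J:J\text{ essential}\}.$$

The condition says that $0$ is a convex combination of the vectors $g_J=e+Y_J^Tc$ with $J$ essential. These vectors have polynomial size, and whether a given $J$ is essential is decided by linear programming.

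Part (a) follows by enumerating the cells.

Part (b). A list of at most $m+1$ essential sets is a certificate. A positive definite LCP can be solved exactly in polynomial time (Ref. 18), and for $m=1$ the condition is $\varphi(1)\varphi(-1)\ge0$.

Part (c). Given a rational $d$, we first find an essential $J$ with $d\in Z_J$. Let $d'=d+(\eta,\eta^2,\dots,\eta^m)$. All rows of all matrices $CY_J+D$ have polynomial size. Hence we can choose $\eta>0$ of polynomial size such that every nonzero row $r$ satisfies $rd'\ne0$ and $(rd)(rd')\ge0$. Solve the LCP at $d'$, and let $J$ be the set of positive inputs. Then $d'\in\operatorname{int}Z_J$ and $d\in Z_J$, so $g_J^Td=\varphi(d)$.

Now consider

$$\mathcal D=\{d: g_J^Td\le-1\text{ for all essential }J\}.$$

Given a separation oracle for a polyhedron whose inequalities have polynomial size, the ellipsoid method finds a point in it or proves it empty in polynomial time (Ref. 19, Theorem 6.4.1). At a query $d$, stop if $\varphi(d)<0$. Otherwise, the set $J$ just found gives a violated inequality.

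If the method returns $d\in\mathcal D$, then $\varphi(d)\le-1$. If it declares $\mathcal D$ empty, the same run is valid for the polyhedron defined by the returned inequalities alone, so that polyhedron is empty too. By the Farkas lemma, $0$ is a convex combination of the polynomially many returned $g_J$. Linear programming gives the weights, and hence $Y$. □

### 5.3. Perturbed Implicit Formulation

**Proposition 5.2.** For strongly monotone complementarity systems, the GKKT condition of $(\mathcal P_t^I)$ is NP-complete, even when $m=1$.

**Proof.** A list of at most $m+1$ patterns is a certificate, which linear programming can check.

Given a formula in 3-conjunctive normal form, let $\psi$ be the sum over the clauses of the product of the negated literals, each written as $x_i$ or $1-x_i$. Then $\psi\ge0$ on the cube, and its zeros in $\{0,1\}^k$ are the satisfying assignments. Apply Proposition 3.1. Since $g\ge0$, the condition holds if and only if $g$ vanishes at some pattern, that is, if and only if the formula is satisfiable. □

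### 5.4. Implicit Smoothing

Let $\rho$ be a probability density on $\mathbb R$ with a finite first absolute moment. The Chen-Mangasarian smoothing (Ref. 20) of (2) is

$$\hat F(y,z,\epsilon)=y-p_\epsilon(Cy+Dz),\qquad p_\epsilon(s)=\int(s-|\epsilon|\tau)_+\rho(\tau)\,d\tau,$$

with $p_\epsilon$ applied componentwise. Let $\hat y(z,\epsilon)$ solve $\hat F=0$, and put $\varphi_\epsilon(z)=f(\hat y(z,\epsilon),z)$. By homogeneity,

$$\nabla\varphi_\epsilon(z)=\nabla\varphi_1(z/|\epsilon|),\qquad\epsilon\ne0. \tag{12}$$

The next theorem covers the logistic, Gaussian, and centered uniform densities. It also covers the Chen-Harker-Kanzow-Smale (CHKS) function $p_\epsilon(s)=(s+\sqrt{s^2+4\epsilon^2})/2$, for which $\hat y$ is the central path of the LCP.

**Theorem 5.3.** Fix $\rho$ as above, with $\rho(0)>0$ and $\rho$ of class $C^2$ near $0$. For complementarity systems with $\|C\|\le1/2$, each of the following statements is $\exists\mathbb R$-hard to decide:

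(a) the origin is a limit, as $\epsilon\downarrow0$, of stationary points of $\varphi_\epsilon$;

(b) $\nabla\varphi_{\epsilon_j}(z_j)\to0$ for some $z_j\to0$ and $\epsilon_j\downarrow0$;

(c) the GKKT condition of $(\mathcal P_\epsilon^I)$ holds, that is, $0\in e+[\pi_z\partial\hat y(0,0)]^Tc$.

Hardness holds for instances in which $\varphi$ is a nonzero linear function. For the CHKS function, statement (a) is $\exists\mathbb R$-complete.

**Proof.** Clearly (a) implies (b), and (b) implies (c). From an instance of ETR-INV, we construct a problem for which (a) holds if the instance is solvable and (c) fails otherwise.

*Step 1: a substitute for squaring.* Put $p=p_1$, $\kappa=\rho(0)$, and

$$q(s)=p(s)+p(-s)-2p(0).$$

Then $p(0)>0$. The function $q$ is even, convex, and $C^1$, and it maps $\mathbb R$ onto $[0,\infty)$. For $s>0$, we have $q'(s)=\int_{-s}^s\rho\in(0,1]$. There are constants $c_0,s_0>0$ such that

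$$|q(s)-\kappa s^2|\le c_0s^4\le\kappa s^2/2,\qquad|s|\le s_0. \tag{13}$$

Fix an integer $K$, depending only on $\rho$, with

$$p(0)/K\le\min\{s_0/4,\ 1/(4\kappa)\},\qquad K(\kappa/2)^3\ge300c_0 .$$

Introduce variables $\delta_0,\dots,\delta_{H+2}$, where $H$ is chosen below, with the equations

$$\delta_0=p(0)/K,\qquad\delta_{h+1}=q(\delta_h).$$

Write $\delta=\delta_H$. By (13),

$$0<2\kappa\delta\le2^{-2^H},\qquad(\kappa/2)^3\delta^4\le\delta_{H+2}\le(2\kappa)^3\delta^4 .$$

Introduce also variables $x_i$, standing for $\delta X_i$, with $\delta/2\le x_i\le2\delta$. Replace the three kinds of equations of the instance by

$$x_i=\delta,\qquad x_i+x_j=x_l,\qquad|q(x_i+x_j)-q(x_i-x_j)-q(2\delta)|\le K\delta_{H+2}.$$

By (13), the expression inside the absolute value differs from $4\kappa\delta^2(X_iX_j-1)$ by at most $300c_0\delta^4$. Thus a solution of the instance gives a solution of the new system.

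Conversely, a solution of the new system satisfies the linear equations of the instance and $|X_iX_j-1|\le c_1\delta^2$, where $c_1$ depends only on $\rho$. Take $H$ to be the integer $L$ of Lemma 2.2 plus a sufficiently large constant. By Lemma 2.2(b), the instance is then solvable.

Write each inequality $E\ge0$ as $E-q(s)=0$ with a new variable $s$. Collecting all variables in a vector $x$, we obtain equations $E_1(x)=\dots=E_J(x)=0$. The set where $\max_j|E_j|\le1$ is compact: the equations bound the $\delta_h$ in turn, then the $x_i$, and then the slack variables. Hence, if the instance is unsolvable,

$$\gamma:=\inf_x\max_j|E_j(x)|>0. \tag{14}$$

*Step 2: the objective.* Let

$$Q(s)=\tfrac12\bigl[q(s+q(s))-q(s-q(s))\bigr].$$

This function is odd and $Q'(0)=0$. For $s\ge0$, the monotonicity of $q'$ and the bound $q'\le1$ give

$$Q'(s)=\tfrac12\bigl[q'(s+q(s))(1+q'(s))-q'(s-q(s))(1-q'(s))\bigr]\ge q'(s+q(s))\,q'(s).$$

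Therefore, for all $s$,

$$Q'(s)\ge q'(|s|)^2. \tag{15}$$

Take $z=(z_0,x)$ and

$$\varphi_1(z)=\sum_{j=1}^J\bigl[Q(z_0+E_j(x))+Q(z_0-E_j(x))\bigr].$$

Each occurrence of $p$ in this expression is a gate, the constant $p(0)$ being supplied by a null gate. This defines a triangular system of bounded depth and polynomial size, and a linear objective. At $\epsilon=0$, $q(s)$ becomes $|s|$ and $Q(s)$ becomes $s$. Hence $\varphi(z)=2Jz_0$.

If the instance is solvable, $\nabla\varphi_1$ vanishes at $(0,x)$ for a common zero $x$ of the $E_j$. By (12), statement (a) holds.

Suppose it is unsolvable. One of $|z_0\pm E_j|$ is at least $|E_j|$, so (12), (14), and (15) give

$$\partial\varphi_\epsilon/\partial z_0\ge q'(\gamma)^2>0$$

for all $z$ and all $\epsilon\ne0$. The same bound holds for $\epsilon=0$. It passes to limits and convex combinations, so (c) fails.

*Step 3: the norm of $C$.* Rescaling would alter the smoothing, so we use copies instead. Let $\bar h$ be the greatest depth and $\omega=\lceil4\|C\|_F^2\rceil$. Replace each gate of depth $h$ by $\omega^{\bar h-h}$ identical copies, and use their average wherever the gate occurred. The functions $\varphi_\epsilon$ do not change, and the new matrix has Frobenius norm at most $\|C\|_F/\sqrt\omega\le1/2$. The size stays polynomial, because $\bar h$ and the entries of $C$ are bounded.

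Finally, by (12), statement (a) is equivalent to the existence of a stationary point of $\varphi_1$. For the CHKS function, the Karush-Kuhn-Tucker system of the smoothed problem expresses this by an existential formula of polynomial size. □

### 5.5. Summary of the Complexity of the GKKT Conditions

For strongly monotone complementarity constraints, our results are as follows.

| Formulation | Deciding the GKKT condition |
|---|---|
| $(\mathcal P^I)$ | polynomial for $m=1$; in NP in general |
| $(\mathcal P^I_t)$ | NP-complete, already for $m=1$ |
| $(\mathcal P)$, $(\mathcal P_t)$, and $(\mathcal P_\epsilon)$ with a bounded integral smoothing | $\exists\mathbb R$-complete, already for $m=1$ |
| $(\mathcal P^I_\epsilon)$ with a smoothing as in Theorem 5.3 | $\exists\mathbb R$-hard, with $m$ part of the input |

For listed systems, $(\mathcal P^I)$ is polynomial for every $m$, while $(\mathcal P)$ is $\exists\mathbb R$-complete even under essential index consistency.

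The completeness results concern the exact test at a given point. They do not say that finding some GKKT point is hard, and they do not apply to C-stationarity, which results from replacing $\mathcal S$ in (3) by the whole cube. For strongly monotone complementarity systems, the certificate-or-descent problem is polynomial for $(\mathcal P^I)$ and at least as hard as the P-matrix LCP for $(\mathcal P)$. We leave its exact complexity for $(\mathcal P)$ open.
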